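# NEAR UNIFORMITY ON THE TRAINING SET AND THE TEST ACCURACY OF KLEINBERG'S STOCHASTIC DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Stochastic discrimination (SD) builds a classifier by averaging randomly drawn weak classifiers. Chen, Huang and Cheng [*Ann. Statist.* **31** (2003) 1393–1412] bounded its accuracy on a test set by assuming that the weak classifiers are nearly uniform on that test set. We remove this assumption. For nondegenerate weak classifiers, we show that near uniformity on the training set makes SD stable under the replacement of a training vector. For a fixed family of finite VC dimension, the test error is then at most a multiple of the probability that uniformity fails at a training vector, plus terms that are exponentially small in the number of weak classifiers and in the sample size $n$. The optimal margin bound for voting classifiers has a remainder of order $(\log n)/n$ instead. Examples show that nondegeneracy cannot be dropped and that large margins cannot replace uniformity. When the tuning parameters are drawn at random, we also obtain a remainder of order $1/n$ without either condition.

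*Key words and phrases.* Stochastic discrimination, near uniformity, stability, margin, test accuracy.

**1. Introduction.** Stochastic discrimination (SD) is a method of pattern recognition due to Kleinberg (1990, 1996). It draws subsets of the feature space at random, keeps those that cover the two training classes unequally, and averages them. Much of its appeal comes from its observed resistance to overtraining. [See, e.g., Kleinberg (2000), Chen, Huang and Cheng (2003) and Irle and Kauschke (2011).]

We use the two-class framework of Chen, Huang and Cheng (2003), hereafter CHC. The feature space $F\subset\mathbb R^p$ is finite, and class $i$ has distribution $P_i$. The training set $\mathbf{TR}=\{TR_1,TR_2\}$ consists of two independent i.i.d. samples, of sizes $n_1$ and $n_2$. Put $n=\min(n_1,n_2)$ and $N=n_1+n_2$. For $S\subset F$, let $r_i(S)$ be the proportion of $TR_i$ in $S$, counting repetitions, and let $\Delta(S)=r_1(S)-r_2(S)$.

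A candidate set $S$ is a *weak classifier* if it covers a proportion of $\mathbf{TR}$ between $a$ and $b$ and satisfies $|\Delta(S)|\ge\beta$, where $0<\beta<1$. Let $\mathbf M$ be the collection of weak classifiers and $P_{\mathbf M}$ the uniform distribution on it. Define

$$X(q,S)=\frac{\mathbb 1_S(q)-r_2(S)}{\Delta(S)},\qquad \mu(q)=E_{\mathbf M}X(q,S).$$

The level $t$ rule draws $t$ independent sets from $P_{\mathbf M}$. It assigns $q$ to class 1 if the average of their values $X(q,S)$ is at least $1/2$, and to class 2 otherwise. The ideal value of $\mu$ on class $i$ is $y_i$, where $y_1=1$ and $y_2=0$.

The main results of CHC, their Theorems 3 and 4, concern a test set $\mathbf{TE}=\{TE_1,TE_2\}$. They assume *weak indiscernibility*, meaning that the training and test proportions of every weak classifier differ by at most $\delta<\beta/2$. They also assume *near uniformity on the test set*, with an error function $\varepsilon^*$. They obtain

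$$|\mu(q)-y_i|\le\frac{\varepsilon^*(q)}{\beta-2\delta}+\frac{4\delta}{\beta(\beta-2\delta)},\qquad q\in TE_i. \tag{1}$$

They then show that the accuracy tends to 1 exponentially in $t$ on the part $\mathbf{TE}^{(1)}$ of the test set where $\mu$ is on the correct side of $1/2$. The size of this part is controlled only through $\varepsilon^*$. Their analysis therefore leaves open whether uniformity on the training set carries over to new data.

The strongest general answer comes from the margin theory of Schapire, Freund, Bartlett and Lee (1998). Near uniformity on $\mathbf{TR}$ makes $\beta(\mu-1/2)$ a voting function with training margins of order $\beta$. For candidates of VC dimension $d$, the bound of Høgsgaard (2026) then gives, at a fixed confidence level, a test error of order

$$\frac{d\log(n\beta^2/d)}{n\beta^2}. \tag{2}$$

Larsen and Schalburg (2025) treat finite families and allow small margins on part of the training set. These bounds are optimal for general voting classifiers [Grønlund, Kamma and Larsen (2020)]. Moreover, no boosting method has worst-case error of smaller order than $d/(n\beta^2)$ [Larsen and Ritzert (2022)].

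This paper shows that under near uniformity SD does much better than (2). Suppose that the candidates form a fixed family and that their class probabilities stay away from 0 and 1. Let $\theta$ be a suitably small multiple of $\beta$. For $n$ at least a constant times $d/\theta^2$, we prove that

$$\text{expected test error}\ \le\ e^{-t\beta^2/32}+\theta^{-1}\bigl(\eta+2e^{-n\theta^2/2}\bigr). \tag{3}$$

Here $\eta$ is the probability that $\mathbf M$ is empty or that uniformity fails by more than $\theta$ at one of two given *training* vectors. The test set is only assumed to be a fresh sample. In the construction of CHC the candidates are unions of rectangles placed around training vectors. With at most $k$ rectangles, this adds $(k+2p)/(n\theta)$ to (3). We also replace the order $\delta/\beta^2$ in (1) by $\delta/\beta$.

The proof compares two training sets that differ in one vector, as in the stability theory of Bousquet and Elisseeff (2002). The closest result we know is that of Freund, Mansour and Schapire (2004), who proved exponential concentration for an average with exponential weights. Those weights are stable by design, whereas the hard thresholds of SD allow one vector to change most of $\mathbf M$. Our new step is to show that near uniformity makes this unlikely. It uses the relation between covariance and pivotality familiar from Russo (1981). Within the SD literature, Irle and Kauschke (2011) gave another sufficient condition for test accuracy and allowed nonuniform resampling.

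Section 2 compares $\mu$ at training vectors and at new vectors. Section 3 derives the accuracy bounds. Section 4 gives three examples, and Section 5 concludes.

**2. Classification rules.** This section shows that the behavior of $\mu$ at a new vector is controlled by uniformity at training vectors.

2.1. *Weak classifiers.* Let $\mathcal S$ be a fixed family of subsets of $F$. For a labeled sample $T$, let $\mathcal S(T)\subset\mathcal S$ be the candidates available from $T$. We require that $\mathcal S(T)$ not depend on the order of $T$, and that $\mathcal S(T)\subset\mathcal S(T')$ whenever $T$ is a subsample of $T'$. Write $J(S)=n_1r_1(S)+n_2r_2(S)$, $A=\lceil aN\rceil$ and $B=\lfloor bN\rfloor$. Then

$$\mathbf M=\{S\in\mathcal S(\mathbf{TR}):A\le J(S)\le B,\ |\Delta(S)|\ge\beta\}. \tag{4}$$

If $\mathbf M$ is empty, we set $\mu\equiv1/2$, count every decision as an error, and take all $P_{\mathbf M}$-probabilities to be 0. The symbols $P$ and $E$ without subscripts include the randomness of the samples.

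We say that the construction uses *at most $m$ anchors* if every $S\in\mathcal S(T)$ is available from a subsample of $T$ with at most $m$ vectors. A fixed family of candidates has $m=0$. In CHC, each rectangle contains a training vector and lies in a dilation of the bounding box of the sample. For unions of at most $k$ rectangles we may take $m=k+2p$, since $2p$ vectors determine the box. These unions have VC dimension $O(kp\log(2k))$ [Blumer, Ehrenfeucht, Haussler and Warmuth (1989)].

Let $q_i$ be the last vector of $TR_i$, and let $T^\circ$ be $\mathbf{TR}$ with $q_1$ and $q_2$ removed. Put $\alpha=P_{\mathbf M}(S\notin\mathcal S(T^\circ))$. Then

$$E\alpha\le m/n. \tag{5}$$

To see this, fix anchors for each $S\in\mathbf M$ and reorder each class at random. This leaves $\mathbf M$ unchanged, and some anchor of $S$ comes last in its class with probability at most $m/n$.

Finally, fix $v\in(0,1/2]$. Call $S$ *regular* if $v\le P_i(S)\le1-v$ for $i=1,2$. Call $S\in\mathbf M$ *borderline* if $|\Delta(S)|<\beta+2/n$ or $J(S)\notin[A+2,B-2]$. Put

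$$\zeta=P_{\mathbf M}(S\text{ is borderline and not regular}).$$

Thus $\zeta=0$ when all candidates are regular, and irregular sets away from the thresholds cost nothing.

2.2. *Near uniformity and weak indiscernibility.* The near uniformity assumption NUA$(\varepsilon)$ of CHC on the training set states that

$$\bigl|P_{\mathbf M}\bigl(q\in S\mid r_1(S)=x_1,\ r_2(S)=x_2\bigr)-x_i\bigr|\le\varepsilon(q)$$

for every $q\in TR_i$ and every pair $(x_1,x_2)$ attained on $\mathbf M$. We need only three averages of these deviations. Assume $A<B$ and define

$$\sigma(S)=\operatorname{sign}\Delta(S),\qquad h(S)=\frac{A+B-2J(S)}{B-A}.$$

For $q\in TR_i$, let

$$\bar\varepsilon(q)=\max_{g\in\{\beta/\Delta,\ \sigma,\ h\}}\bigl|E_{\mathbf M}\bigl[g(S)\bigl(\mathbb 1_S(q)-r_i(S)\bigr)\bigr]\bigr|. \tag{6}$$

Each of the three weights is a function of $(r_1,r_2)$ bounded by 1 in absolute value on $\mathbf M$. Hence NUA$(\varepsilon)$ implies $\bar\varepsilon(q)\le\varepsilon(q)$. The identity $X(q,S)-y_i=(\mathbb 1_S(q)-r_i(S))/\Delta(S)$ gives, as in Theorem 1 of CHC,

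$$|\mu(q)-y_i|\le\bar\varepsilon(q)/\beta,\qquad q\in TR_i. \tag{7}$$

We measure indiscernibility by

$$\bar\delta=\sum_{i=1}^2E_{\mathbf M}|r_i(S)-P_i(S)|.$$

If $\delta$ is the smallest constant for which an independent test set is weakly indiscernible from $\mathbf{TR}$, Jensen's inequality gives $\bar\delta\le2E(\delta\mid\mathbf{TR})$.

We collect these quantities in

$$U=\bar\varepsilon(q_1)+\bar\varepsilon(q_2)+\bar\delta+4(\alpha+\zeta), \tag{8}$$

and set $U=4$ when $\mathbf M$ is empty. No test vector enters $U$.

2.3. *Pivotal weak classifiers.* Fix $T^\circ$ and $S\in\mathcal S(T^\circ)$. Whether $S$ belongs to $\mathbf M$ now depends only on $\xi=(\xi_1,\xi_2)$, where $\xi_i=\mathbb 1_S(q_i)$. For $s\in\{0,1\}^2$, let $\varphi_S(s)$ be 1 if the inequalities in (4) hold when $\xi=s$, and 0 otherwise. Call $S$ *pivotal* if $\varphi_S$ is not constant. Define

$$\mathcal K=\{S\in\mathcal S(T^\circ):\varphi_S\equiv1\},\qquad \mathcal V=\{S\in\mathcal S(T^\circ):S\text{ is pivotal and regular}\}.$$

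Put $\mathcal A=\mathcal K\cup\mathcal V$ and $w=|\mathcal V|/|\mathcal A|$, with $w=0$ if $\mathcal A$ is empty. All of these are functions of $T^\circ$.

A pivotal set is accepted only when it treats $q_1$ and $q_2$ in a particular way, so it biases the coverage of these two vectors. The next lemma shows that such biases cannot cancel in (6).

LEMMA 1. *If $A<B$ and $n\beta>1$, then*

$$w\le\frac5{v^3}\Bigl(E(U\mid T^\circ)+\frac4{B-A}\Bigr).$$

PROOF. Condition on $T^\circ$ and assume that $\mathcal A$ is not empty. We first replace $\sigma$ and $h$ by weights that depend only on $T^\circ$.

Let $S\in\mathcal A$. The four values of $\Delta(S)$ indexed by $s$ lie in an interval of length at most $2/n<2\beta$. At least one has absolute value at least $\beta$, and all such values have the same sign. Denote this sign by $\sigma^\circ(S)$. Let $J^\circ$ be the number of vectors of $T^\circ$ in $S$, and let $h^\circ(S)$ be

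$$\frac{A+B-2(J^\circ+1)}{B-A}$$

truncated to $[-1,1]$. Since $|J-(J^\circ+1)|\le1$, on $\mathbf M\cap\mathcal A$ we have

$$\sigma^\circ=\sigma,\qquad |h^\circ-h|\le2/(B-A). \tag{9}$$

Write $\pi_i=P_i(S)$. The variables $\xi_1,\xi_2$ are independent Bernoulli variables with means $\pi_1,\pi_2$. Put $\Gamma_i(S)=E[\varphi_S(\xi)(\xi_i-\pi_i)\mid T^\circ]$. Then

$$\Gamma_1=\pi_1(1-\pi_1)\,E[\varphi_S(1,\xi_2)-\varphi_S(0,\xi_2)\mid T^\circ], \tag{10}$$

and similarly for $\Gamma_2$. Define

$$\Psi(S)=(1+v)\sigma^\circ(\Gamma_1-\Gamma_2)+h^\circ(\Gamma_1+\Gamma_2).$$

By (10), $\Psi=0$ on $\mathcal K$. We claim that

$$\Psi(S)\ge v^3/2,\qquad S\in\mathcal V. \tag{11}$$

Interchanging the classes leaves $\Psi$ unchanged, so assume $\sigma^\circ=1$. Then

$$\Psi=(1+v+h^\circ)\Gamma_1-(1+v-h^\circ)\Gamma_2,$$

and the condition $|\Delta|\ge\beta$ reduces to $\Delta\ge\beta$. The value of $\Delta$ increases with $s_1$ and decreases with $s_2$. The patterns $(0,1)$ and $(1,0)$ give the same $J$, so

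$$\varphi_S(0,1)\le\varphi_S(1,0). \tag{12}$$

Regularity gives $\pi_i(1-\pi_i)\ge v/2$. There are three cases.

(i) Suppose $A\le J^\circ\le B-2$. Both constraints on $J$ hold for every $s$. Thus $\varphi_S$ is nondecreasing in $s_1$ and nonincreasing in $s_2$, and $\Gamma_1\ge0\ge\Gamma_2$. Since $\varphi_S$ is not constant, (10) shows that $\Gamma_1$ or $-\Gamma_2$ is at least $v^2/2$. Both coefficients $1+v\pm h^\circ$ are at least $v$, and (11) follows.

(ii) Suppose $J^\circ\le A-1$. Then $h^\circ=1$ and $\varphi_S(0,0)=0$. The constraint $J\le B$ holds for every $s$, so $\varphi_S$ is nondecreasing in $s_1$. It does depend on $s_1$: either $\varphi_S(1,0)=1$, or (12) shows that $(1,1)$ is the only accepted pattern. Therefore

$$\Gamma_1\ge\frac v2\min(\pi_2,1-\pi_2),\qquad |\Gamma_2|\le\min(\pi_2,1-\pi_2).$$

It follows that $\Psi=(2+v)\Gamma_1-v\Gamma_2\ge v\Gamma_1\ge v^3/2$.

(iii) Suppose $J^\circ\ge B-1$. Then $h^\circ=-1$ and $\varphi_S(1,1)=0$. The constraint $J\ge A$ holds for every $s$, so $\varphi_S$ is nonincreasing in $s_2$. It does depend on $s_2$: either $\varphi_S(1,0)=1$, or (12) shows that $(0,0)$ is the only accepted pattern. Therefore

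$$-\Gamma_2\ge\frac v2\min(\pi_1,1-\pi_1),\qquad |\Gamma_1|\le\min(\pi_1,1-\pi_1).$$

It follows that $\Psi=v\Gamma_1-(2+v)\Gamma_2\ge-v\Gamma_2\ge v^3/2$. This proves (11).

We now bound the average of $\Psi$ from above. Fix $q_1,q_2$ and let $\mathbf M^\circ=\mathbf M\cap\mathcal A$. A pivotal member of $\mathbf M$ is borderline, so

$$P_{\mathbf M}(\mathbf M\setminus\mathbf M^\circ)\le\alpha+\zeta. \tag{13}$$

Let $g$ be $\sigma$ or $h$, and put $f_i(S)=g(S)(\xi_i-\pi_i)$. Suppose first that $\mathbf M^\circ$ is not empty. By (6),

$$|E_{\mathbf M}f_1|+|E_{\mathbf M}f_2|\le\bar\varepsilon(q_1)+\bar\varepsilon(q_2)+\bar\delta.$$

Since $|f_i|\le1$, (13) shows that the averages of $f_i$ over $\mathbf M$ and over $\mathbf M^\circ$ differ by at most $2(\alpha+\zeta)$. For $S\in\mathcal A$ we have $\varphi_S(\xi)=1$ exactly when $S\in\mathbf M^\circ$. Using (9) and $|\mathbf M^\circ|\le|\mathcal A|$, we obtain

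$$\sum_{i=1}^2\Bigl|\frac1{|\mathcal A|}\sum_{S\in\mathcal A}g^\circ(S)\varphi_S(\xi)(\xi_i-\pi_i)\Bigr|\le U+\frac4{B-A}.$$

This also holds when $\mathbf M^\circ$ is empty, because the left side is then 0. Taking the expectation over $q_1,q_2$ gives

$$\sum_{i=1}^2\Bigl|\frac1{|\mathcal A|}\sum_{S\in\mathcal A}g^\circ(S)\Gamma_i(S)\Bigr|\le E(U\mid T^\circ)+\frac4{B-A}.$$

Apply this with $g=\sigma$ and with $g=h$. Together with (11), it yields

$$\frac{v^3}2\,w\le\frac1{|\mathcal A|}\sum_{S\in\mathcal A}\Psi(S)\le(2+v)\Bigl(E(U\mid T^\circ)+\frac4{B-A}\Bigr).$$

The lemma follows because $2+v\le5/2$. □

2.4. *Moments of base random variables.* Fix a class $i$, and let $q\sim P_i$ be independent of $\mathbf{TR}$. Let $\mathbf{TR}'$ be obtained by replacing $q_i$ with $q$. A prime marks a quantity computed from $\mathbf{TR}'$. The two training sets share $T^\circ$, and $(\mathbf{TR}',q)$ has the same law as $(\mathbf{TR},q_i)$. Thus $\mu(q)$ is a test value, while $\mu'(q)$ is a training value.

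LEMMA 2. *Suppose that $\mathbf M$ and $\mathbf M'$ are not empty, and let*

$$D=\max\{P_{\mathbf M}(\mathbf M\setminus\mathbf M'),\ P_{\mathbf M'}(\mathbf M'\setminus\mathbf M)\}.$$

*Then $\beta|\mu(q)-\mu'(q)|\le2D+1/(n\beta)$.*

PROOF. Let $j$ be the class other than $i$, and let $S\in\mathbf M\cap\mathbf M'$. In the expression $X=y_j+(\mathbb 1_S(q)-r_j)/\Delta$, only $\Delta$ changes, and it changes by at most $1/n$. Hence $|X-X'|\le1/(n\beta^2)$.

Give each member of $\mathbf M\cap\mathbf M'$ the weight $1/\max(|\mathbf M|,|\mathbf M'|)$. This measure lies below both $P_{\mathbf M}$ and $P_{\mathbf M'}$ and has mass $1-D$. It contributes at most $1/(n\beta^2)$ to $|\mu(q)-\mu'(q)|$. The two remainders contribute at most $D/\beta$ each, since $|X|\le1/\beta$ on $\mathbf M$ and $|X'|\le1/\beta$ on $\mathbf M'$. □

The following theorem takes the place of (1).

THEOREM 1. *Assume $A<B$ and $n\beta>1$. Put $K=11/v^3$ and $\rho=4/(B-A)+1/(n\beta)$. Let $q\sim P_i$ be independent of $\mathbf{TR}$. Then, for every nondecreasing convex function $\Phi$ on $[0,\infty)$,*

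$$E\,\Phi\bigl(|\mu(q)-y_i|\bigr)\le E\,\Phi\Bigl(\frac{K(U+\rho)}\beta\Bigr). \tag{14}$$

PROOF. We first show that

$$\beta|\mu(q)-y_i|\le U'+U/2+2w+1/(n\beta). \tag{15}$$

The left side is at most 2. If $\mathbf M$ or $\mathbf M'$ is empty, then $U=4$ or $U'=4$, and (15) holds.

Otherwise, $\mathcal K\subset\mathbf M\cap\mathbf M'$ and $|\mathcal K|=(1-w)|\mathcal A|\ge(1-w)|\mathbf M\cap\mathcal A|$. By (13), $P_{\mathbf M}(\mathcal K)\ge1-w-\alpha-\zeta$, and the corresponding bound holds for $\mathbf M'$. Hence

$$D\le w+\alpha+\zeta+\alpha'+\zeta'.$$

Lemma 2 and (7), applied to $\mathbf{TR}'$, give $\beta|\mu(q)-y_i|\le\bar\varepsilon'(q)+2D+1/(n\beta)$. By (8), this proves (15).

Now insert Lemma 1 in (15). Since $K\ge10/v^3+3/2$, we obtain

$$|\mu(q)-y_i|\le\frac K\beta\Bigl[\frac1KU'+\frac1{2K}U+\Bigl(1-\frac3{2K}\Bigr)E(U\mid T^\circ)+\rho\Bigr].$$

The three coefficients in the bracket are nonnegative and sum to 1. Let $G(x)=\Phi(K(x+\rho)/\beta)$. Monotonicity and convexity bound the left side of (14) by a convex combination of $EG(U')$, $EG(U)$ and $EG(E(U\mid T^\circ))$. The first two are equal, and the third is at most $EG(U)$ by Jensen's inequality. □

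Taking $\Phi(x)=x^\nu$ gives

$$\|\mu(q)-y_i\|_\nu\le K(\|U\|_\nu+\rho)/\beta,\qquad 1\le\nu\le\infty.$$

The constant does not depend on $\nu$, so exponential tail bounds pass from training vectors to test vectors. In addition, indiscernibility is divided by $\beta$, whereas in (1) it is divided by $\beta^2$. With the usual estimate $\delta=O(\sqrt{d/n})$, the sufficient sample size falls from order $d/\beta^4$ to order $d/\beta^2$.

**3. Performance of SD.** We now turn Theorem 1 into bounds on the test accuracy and then discuss rates and the choice of parameters.

3.1. *Definitions of accuracies.* Let $TE_i$ be an i.i.d. sample of fixed size from $P_i$, independent of $\mathbf{TR}$. As in CHC, $e(t,\mathbf{TE})$ is the proportion of $\mathbf{TE}$ classified correctly, averaged over the $t$ draws from $\mathbf M$. For a vector $q$ of class $i$, define its *margin* by

$$\operatorname{mar}(q)=(2y_i-1)\bigl(\mu(q)-1/2\bigr).$$

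The sets $\mathbf{TE}^{(1)}$, $\mathbf{TE}^{(2)}$ and $\mathbf{TE}^{(3)}$ consist of the test vectors with positive, negative and zero margin, respectively.

We use two standard inequalities. First, since $|X|\le1/\beta$, the inequality of Hoeffding (1963) shows that a vector of positive margin is misclassified with probability at most

$$\exp\{-t\beta^2\operatorname{mar}(q)^2/2\}. \tag{16}$$

This is the argument used by CHC. Second, there is a universal constant $C_0\ge5$ with the following property. If $\mathcal S$ has VC dimension at most $d$, where $d\ge1$, and $n_i\ge C_0d/x^2$, then

$$P\Bigl(\max_{S\in\mathcal S}|r_i(S)-P_i(S)|>x\Bigr)\le e^{-n_ix^2/2}. \tag{17}$$

Indeed, the expected maximum is at most a universal constant times $\sqrt{d/n_i}$ [Devroye and Lugosi (2001), Chapters 3 and 4], and hence at most $x/2$. The bounded differences inequality of McDiarmid (1989) then gives (17).

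3.2. *Accuracies on test sets.* The following is our main result.

THEOREM 2. *Let $\mathcal S$ have VC dimension at most $d$, where $d\ge1$, and let the construction use at most $m$ anchors. Put $\theta=v^3\beta/800$, and assume $b-a\ge\theta$ and $n\ge C_0d/\theta^2$. Define*

$$\eta=P\bigl(\mathbf M=\varnothing\ \text{ or }\ \max\{\bar\varepsilon(q_1),\bar\varepsilon(q_2),\zeta\}>\theta\bigr),\qquad \psi=\frac1\theta\Bigl(\eta+\frac mn+2e^{-n\theta^2/2}\Bigr).$$

(a) *The expected proportion of $\mathbf{TE}$ that lies in $\mathbf{TE}^{(2)}\cup\mathbf{TE}^{(3)}$ is at most $\psi$.*

(b) *For every $t\ge1$,*

$$E\,e(t,\mathbf{TE})\ge1-e^{-t\beta^2/32}-\psi.$$

(c) *With probability at least $1-|\mathbf{TE}|\,\psi$, we have $\mathbf{TE}=\mathbf{TE}^{(1)}$ and $e(t,\mathbf{TE})\ge1-e^{-t\beta^2/32}$ for all $t\ge1$.*

PROOF. The assumptions give $n\beta\ge n\theta\ge5/\theta\ge2$ and $B-A\ge2n\theta-2\ge n\theta$. Thus Theorem 1 applies, and $\rho\le5/(n\theta)\le\theta$.

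Let $\Omega$ be the event that $\mathbf M$ is not empty, that $\bar\varepsilon(q_1)$, $\bar\varepsilon(q_2)$ and $\zeta$ are at most $\theta$, and that $\bar\delta\le2\theta$. By (17),

$$P(\Omega^c)\le\eta+2e^{-n\theta^2/2}.$$

On $\Omega$ we have $U\le8\theta+4\alpha$, and we always have $U\le8+4\alpha$. Therefore

$$U+\rho\le9\theta+4\alpha+8\,\mathbb 1_{\Omega^c}.$$

Apply (14) with $\Phi(x)=(8x-1)_+$, which is at least 1 for $x\ge1/4$. We have $72K\theta/\beta=792/800<1$ and $64K/\beta\le1/\theta$. Using (5), we obtain, for a fresh vector $q$ of either class $i$,

$$P\bigl(|\mu(q)-y_i|\ge1/4\bigr)\le\frac{8K}\beta\Bigl(\frac{4m}n+8P(\Omega^c)\Bigr)\le\psi. \tag{18}$$

If $|\mu(q)-y_i|<1/4$, then $\mathbf M$ is not empty and $\operatorname{mar}(q)>1/4$. By (16), $q$ is then misclassified with probability at most $e^{-t\beta^2/32}$. Averaging over the test vectors proves (a) and (b). Applying (18) to each test vector and taking a union bound proves (c). □

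In particular, suppose that the candidates are regular and that, with probability at least $1-\eta_0$, the space $\mathbf M$ is nonempty and satisfies NUA$(\varepsilon)$ on the training set with $\varepsilon\le\theta$. Then $\eta\le\eta_0$. Part (c) gives on the whole test set the exponential convergence that CHC proved on $\mathbf{TE}^{(1)}$, with no assumption of test uniformity or of indiscernibility.

3.3. *Convergence rate, overtraining and choice of parameters.*

3.3.1. *Convergence rate.* Fix $v$ and a target error $\kappa$, and suppose that $m=0$ and $\eta\le\theta\kappa/3$. By Theorem 2, the expected test error is at most $\kappa$ once $t$ and $n$ reach the orders

$$\frac{\log(1/\kappa)}{\beta^2}\qquad\text{and}\qquad\frac{d+\log(1/(\beta\kappa))}{\beta^2},$$

respectively. The margin bound (2) requires $n$ of order $d\log(1/\kappa)/(\beta^2\kappa)$. For the anchored rectangles of CHC, the polynomial term in Theorem 2 has order $(k+p)/(n\beta)$. Compared with (2), it has no logarithm, one less power of $1/\beta$, and $k+p$ in place of the VC dimension.

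3.3.2. *Overtraining-resistance.* The quantity $\psi$ does not depend on $t$, so the guarantee only improves as weak classifiers are added. CHC conjectured that $\mathbf{TE}^{(3)}$ is negligible. Part (a) of Theorem 2 confirms this whenever $\psi$ is small, and shows the same for $\mathbf{TE}^{(2)}$.

3.3.3. *Tuning parameters.* Theorem 2 holds at fixed values of $a$, $b$ and $\beta$. If we average over these parameters, a remainder of order $1/n$ remains available without uniformity or regularity. The reason is that a nested sequence of finite families can shrink sharply only a few times. This device is known: see the random thresholds of Bun et al. (2023) and the level-set growth argument of Qian and Xu (2026).

THEOREM 3. *Let the construction use at most $m$ anchors, and let $0<\beta_0\le1/2$. Draw $\beta$ uniformly from $[\beta_0,2\beta_0]$, and draw $a$ and $b$ uniformly from fixed intervals of length $\beta_0$, independently of each other and of the data. For $\gamma>0$, let $L_i(\gamma)$ be the expected proportion of $TR_i$ with margin at most $\gamma$. Then a fresh vector of class $i$ is misclassified with probability at most*

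$$L_i(\gamma)+e^{-t\beta_0^2\gamma^2/8}+\frac{18(1+\log|\mathcal S|+m)}{n\beta_0^2\gamma}.$$

PROOF. Put $\omega=P_{\mathbf M}(|\Delta|<\beta+1/n\text{ or }J\in\{A,B\})$. Every member of $\mathbf M\setminus\mathbf M'$ is counted in $\omega$ or in $\alpha$, and the same holds with the two training sets interchanged. Lemma 2 therefore gives

$$\beta|\mu(q)-\mu'(q)|\le2(\omega+\alpha+\omega'+\alpha')+1/(n\beta). \tag{19}$$

If exactly one of $\mathbf M,\mathbf M'$ is empty, the sum in parentheses is at least 1. If both are empty, the left side is 0. So (19) always holds.

Fix the data, $a$ and $b$, and let $Z(\beta)=|\mathbf M|$. Write $H(j)=1+\frac12+\cdots+\frac1j$, with $H(0)=0$, and put $H^*=H(|\mathcal S|)\le1+\log|\mathcal S|$. Since $(j-j')/j\le H(j)-H(j')$ for $0\le j'\le j$ and $j\ge1$,

$$P_{\mathbf M}(|\Delta|<\beta+1/n)\le H(Z(\beta))-H(Z(\beta+1/n)).$$

The function $H(Z(\cdot))$ takes values in $[0,H^*]$, so the integral of the right side over any interval is at most $H^*/n$. The same argument in $a$ and in $b$, with step $1/N$, bounds the integrals of $P_{\mathbf M}(J=A)$ and $P_{\mathbf M}(J=B)$ by $H^*/N$ each. Hence $E\omega\le2H^*/(n\beta_0)$. By (5) and (19),

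$$E|\mu(q)-\mu'(q)|\le\frac{8H^*+1+4m\beta_0}{n\beta_0^2}\le\frac{9(1+\log|\mathcal S|+m)}{n\beta_0^2}.$$

If $\operatorname{mar}(q)\le\gamma/2$, then either $\operatorname{mar}'(q)\le\gamma$ or $|\mu(q)-\mu'(q)|>\gamma/2$. The first event has probability $L_i(\gamma)$, and Markov's inequality bounds the probability of the second. If $\operatorname{mar}(q)>\gamma/2$, apply (16). □

For comparison, take $m=0$ and put $\Lambda=\log|\mathcal S|/(n\beta_0^2\gamma^2)$. When a proportion $L$ of the training margins are at most $\gamma$, the optimal bound of Larsen and Schalburg (2025) has a remainder of order $\sqrt{L\log(e/L)\Lambda}+\Lambda\log(1/\Lambda)$. The remainder in Theorem 3 has order $\gamma\Lambda$, whatever the value of $L$. Their bound holds with high probability for all voting classifiers at once, while ours holds in expectation and is specific to SD.

**4. Examples.** The first example shows that $\eta$ can be exponentially small. The other two show that neither regularity nor uniformity can be omitted from Theorem 2. In all three, $n_1=n_2=n$ and $m=0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

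EXAMPLE 1 (Arcs). Let $F$ consist of two disjoint cycles of $\ell$ points, with $P_i$ uniform on the $i$th. Let $\mathcal S$ consist of the unions of one nonempty proper arc from each cycle, so that $d\le6$. Fix $v$, $\beta\le1/2$ and $a<1/2<b$.

Define $\mathbf M^*$ like $\mathbf M$, with $P_i(S)$ in place of $r_i(S)$. For large $\ell$ it contains a proportion of $\mathcal S$ that is bounded away from 0. By rotation invariance, the average of $g(S)(\mathbb 1_S(q)-P_i(S))$ over $\mathbf M^*$ vanishes whenever $q$ is in the $i$th cycle and $g$ depends only on the arc lengths.

Suppose that every $|r_i(S)-P_i(S)|$ is at most a small number $x$. Then $\mathbf M$ and $\mathbf M^*$ differ only in sets whose relative arc lengths are within $O(x)$ of a threshold. These form a proportion $O(x+1/\ell)$ of $\mathcal S$. The weights in (6) are within $O(x+1/n)$ of their population versions. Hence each $\bar\varepsilon(q)$, and likewise $\zeta$, is $O(x+1/\ell+1/n)$. By (17), $\eta\le2e^{-cn}$ for all large $n$ and $\ell$. The expected test error is therefore at most $e^{-t\beta^2/32}+Ce^{-cn}$, with constants that do not depend on $\ell$.

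EXAMPLE 2 (Degenerate weak classifiers). Let $F=\{u,z,u'\}$, with $P_1(z)=1/n$, $P_1(u)=1-1/n$ and $P_2(u')=1$, where $n\ge2$. Take $\mathcal S=\{\{u\},\{u,z\}\}$, $a=1/4$, $b=1$ and $\beta=1-1/(2n)$.

The set $\{u,z\}$ is always accepted, and $\{u\}$ is accepted exactly when $z\notin TR_1$. Uniformity on the training set is exact for every sample. When $z\notin TR_1$, however, $X(z,S)$ is 0 or 1 with equal probability, so $z$ is misclassified with probability at least $1/4$ for every $t$. The error on class 1 is thus at least $(1-1/n)^n/(4n)\ge1/(16n)$. Consequently $\zeta$ cannot be removed from the definition of $\eta$.

EXAMPLE 3 (Large margins without uniformity). Let $n$ be a large multiple of 4. Let $P_1$ give mass $1/n$ to a point $z$ and spread the rest evenly over $u_1,\dots,u_4$. Let $P_2$ be uniform on $u_1',\dots,u_4'$.

There are 16 sets consisting of three of the $u_j$ and one of the $u_j'$. Choose 15 of them, and add $z$ to exactly 8 of these. Let $\mathcal S$ consist of the resulting 15 sets together with

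$$S_0=\{u_1,u_2,u_1'\},\qquad S_1=F\setminus(S_0\cup\{z\}).$$

All 17 sets are regular with $v=1/5$. Take $\beta=1/5$, $A=3n/4$ and $B=2n-A-1$.

Outside an event of probability $Ce^{-cn}$, every sample frequency is within a prescribed small constant of its limit. The 15 sets are then accepted. Moreover, with $n_z$ the number of copies of $z$ in $TR_1$,

$$S_0\in\mathbf M\iff J(S_0)\ge A,\qquad S_1\in\mathbf M\iff J(S_0)+n_z\ge A+1.$$

The following values hold up to errors that we can make as small as we wish. For each of the 15 sets, $X-1/2$ is $1$ on the set and $-1$ off it. For $S_0$ it is $5/2$ on the set and $-3/2$ off it, and for $S_1$ these two values are reversed. Thus the sum of $X-1/2$ over $\mathbf M$ is at least $7-3=4$ at each $u_j$ and at most $-7+5=-2$ at each $u_j'$. At $z$ the sum is at least 1, unless $S_0$ is accepted and $S_1$ is not, in which case it is $-1/2$.

This last case occurs exactly when $n_z=0$ and $J(S_0)=A$. Hence every training vector has margin at least $1/20$, with probability at least $1-Ce^{-cn}$.

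On the other hand, $P(n_z=0)\ge1/4$. Given $n_z=0$, the count $J(S_0)$ is the sum of independent $\mathrm{Bin}(n,1/2)$ and $\mathrm{Bin}(n,1/4)$ variables. By the local limit theorem it equals its mean $A$ with probability at least $c/\sqrt n$. Outside the exceptional event, $z$ then has margin below $-1/40$. A fresh vector of class 1 equals $z$ with probability $1/n$. By Hoeffding's inequality, the error on class 1 is at least $cn^{-3/2}$ for all $t$ above an absolute constant. So even for SD with regular candidates, large training margins do not give an exponentially small remainder.

**5. Conclusion.** For regular weak classifiers, near uniformity need not be assumed on the test set. Near uniformity on the training set limits the proportion of pivotal weak classifiers, and this carries the behavior of $\mu$ over to new vectors. For a fixed family of candidates the resulting remainder is exponentially small in the sample size, which no bound based only on training margins can achieve.

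Our bounds are probabilistic statements over the draw of the samples, whereas (1) concerns a given pair of samples. The quantity $\eta$ belongs to the law of the training set, and we do not claim that a single sample certifies it to be exponentially small. The constants are far from practical, and we have not determined the largest ratio $\theta/\beta$ for which Theorem 2 holds.
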